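# On d-Asymptotics for Minimax Discriminant Analysis with Different Covariance Matrices: Necessary and Sufficient Conditions up to a Constant Factor in the Sample Size

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An observation is to be assigned to one of two equally likely $d$-variate normal populations, using $n$ training observations from each. We study the minimax misclassification rate over all affine images of a given pair of populations. We give a condition that is necessary and sufficient, up to a constant factor in $n$, for this rate to tend to $1/2$. For $n\to\infty$ we give such a condition for it to tend to $0$. The means, the covariance matrices and the growth of $d$ are unrestricted. When $d/n\to\infty$ the means play no role, and changing a vanishing fraction of the variance ratios can turn perfect classification into guessing, although the Bayes error tends to zero in both cases.

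***key words:*** *discriminant analysis, high-dimensional data, minimax lower bound, generalized eigenvalues, d-asymptotics.*

## 1. Introduction

In gene expression studies and similar experiments, a classifier must be learned from few observations of many variables. It is useful to know beforehand whether any method can do better than tossing a coin.

Let $P=\mathcal N_d(\alpha,A)$ and $Q=\mathcal N_d(\beta,B)$ with $A,B$ positive definite. A rule $G\subset\mathbb R^d$ assigns $x\in G$ to $Q$ and all other $x$ to $P$. Its misclassification rate is $R(G)=\{P(G)+1-Q(G)\}/2$. An invertible affine map takes the pair to $\mathcal N_d(0,I_d)$ and $\mathcal N_d(\gamma,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\le\dots\le\lambda_d$ are the roots of $|B-\lambda A|=0$.

Ayano and Suzuki [3] proved that the Bayes error tends to $1/2$ if

$$\lambda_1>1,\qquad \sum_i(\lambda_i-1)\to0,\qquad \sum_i\Big(\frac{\gamma_i}{\lambda_i-1}\Big)^2\to0, \tag{1}$$

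together with a bound on the spread of the $\lambda_i$. They left open a necessary and sufficient condition for $A\ne B$, like the one of Ingster et al. [11] for $A=B$.

For known parameters the question has since been settled. By the total variation bounds of Devroye et al. [8] and Arbas et al. [2], the Bayes error tends to $1/2$ exactly when $\sum_i(\lambda_i-1)^2+\|\gamma\|^2\to0$. This does not say when a good rule can be *learned*. On that question, Rohban et al. [16] proved an impossibility result for $A=B$ and $n/d\to0$. For $A\neq B$, Aoshima and Yata [1] gave sufficient conditions for success, Cai and Zhang [6] found optimal rates under sparsity, and Wang et al. [17] found phase transitions in a model of rare and weak signals. We know of no earlier necessary and sufficient condition for arbitrary $(\lambda,\gamma)$ and $n$.

We keep the parameters $(\lambda,\gamma)$ of [3] and let the coordinate system be unknown. Put

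$$\mathcal R_n=\inf_{\hat G}\ \sup_g\ \mathbf E[R(\hat G)].$$

Here $g$ runs over the invertible affine maps of $\mathbb R^d$, the populations are $gP$ and $gQ$, and $\hat G$ is a possibly randomized rule built from $n$ observations of each. The rule may depend on $(\lambda,\gamma)$. We regard $P,Q,n$ as sequences indexed by $d$. We say that classification *fails* if $\mathcal R_{kn}\to1/2$ for every fixed integer $k\geq 1$, and that it *succeeds* if $\mathcal R_{kn}\to0$ for some fixed $k$.

We characterize failure, and for $n\to\infty$ also success. For example, if $\lambda_1>1$ and $d/n\to\infty$, the last two conditions in (1) can be replaced by

$$\sqrt n\,(\lambda_{kn}-1)\to0\quad\text{for every fixed }k,$$

whatever the means are, and this condition is necessary for failure.

Several tools are borrowed. Step 1 of the proof follows the idea behind Stein's examples on the linear and triangular groups (see [13]). Step 2 uses the monotonicity of predictive divergences (cf. [10]). Second moments under a Haar prior appear in [15], and the comparison of Haar and Gaussian matrices by polar decomposition in [14]. The scale $\sqrt{m/n}$ below is that of the spiked covariance transition [4]. Step 5 uses the Cramér–von Mises functional; see [5] for other rules that beat chance with very few observations.

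We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\xi\|_p$ for the $L^p$ norm of a random variable, and KL for the Kullback–Leibler divergence. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Main Result

Consider a normal pair on $\mathbb R^m$ with parameters $(\lambda,\gamma)$, and an integer $n\ge m$. Put $\theta_i=\log\lambda_i$, $\tau=\frac13\sqrt{m/n}$, $J=\{i:|\theta_i|>\tau\}$, and

$$D_n=\|\gamma\|^2+\frac1m\Big(\sum_{i=1}^m\theta_i\Big)^2+\sum_{i\in J}\theta_i^2+\frac n{m^2}\Big(\sum_{i\notin J}\theta_i^2\Big)^2 .$$

For a pair $(P,Q)$ on $\mathbb R^d$ and any $n\ge1$, let

$$\Psi_n=\inf_L D_n(LP,LQ),$$

where $L$ runs over the linear maps of $\mathbb R^d$ onto $\mathbb R^{\min\{d,n\}}$. If $d\le n$, then $\Psi_n=D_n(P,Q)$. Corollary 3 gives a more explicit substitute for $\Psi_n$ when $d/n\to\infty$.

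**Theorem.** *There are an absolute integer $K$ and absolute constants $c,C>0$ such that the following hold for all normal pairs and all $d,n\geq1$.*

*[I] For every $N\ge Kn$,*
$$\mathcal R_n\ge\frac12-C\sqrt{\Psi_N},\qquad \mathcal R_n\ge\frac14\exp\big(-C\Psi_Ne^{\sqrt{\Psi_N}}\big).$$

*[II] $\mathcal R_{Kn}\le\frac12-c\min\{1,\Psi_n\}^6$.*

*[III] Along any sequence with $n\to\infty$ and $\Psi_n\to\infty$, we have $\mathcal R_{Kn}\to0$.*

*The rules that give [II] and [III] do not use $(\lambda,\gamma)$.*

*Proof.* We begin with [I], for which $K\ge24$ is enough. Let $m=\min\{d,N\}$, fix $L$, and put $D=D_N(LP,LQ)$. In Steps 1–3, the symbols $\lambda,\gamma,\theta,\tau,J$ refer to the pair $(LP,LQ)$ and the sample size $N$.

**Step 1. Reduction to dimension $m$.** Choose affine coordinates $(u,v)\in\mathbb R^m\times\mathbb R^{d-m}$ in which $u$ has law $P_0=\mathcal N_m(0,I_m)$ under $P$ and $Q_0=\mathcal N_m(\gamma,\Lambda)$ under $Q$. Let $U$ be Haar distributed on $O(m)$. Let $r_0$ be the smallest error, averaged over $U$, for the populations $P_0$ and $UQ_0$ with $n$ training observations each. We show that $\mathcal R_n\ge r_0$.

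This is clear if $m=d$. Otherwise $m=N\ge2n$, and we use the random affine map

$$g(u,v)=\big(Uu,\ v+t(ZUu+z)\big),$$

where $(Z,z)$ is an independent $(d-m)\times(m+1)$ standard Gaussian matrix. Condition on $U$, on the label of the test point, and on the $2n+1$ untransformed points $(u_j,v_j)$. The vectors $(Uu_j,1)$ are almost surely linearly independent, so $(ZUu_j+z)_j$ is a nondegenerate Gaussian vector. Shifting it by $(v_j/t)_j$ changes its law by $o(1)$ in total variation as $t\to\infty$.

By dominated convergence, we may therefore replace every $v_j$ by $0$, changing the average error of any rule by a uniform $o(1)$. After this replacement, the last $d-m$ coordinates are generated from the first $m$ by a randomization independent of $U$ and of the label. Hence $\mathcal R_n\ge r_0-o(1)$, as required.

**Step 2. One test point against the whole sample.** Let $\bar Q_j=\mathbf E_U(UQ_0)^{\otimes j}$ and $\kappa_j=\mathrm{KL}(\bar Q_j\|P_0^{\otimes j})$. The sample from $P_0$ carries no information, so $r_0$ is the Bayes error for testing $\bar Q_{n+1}$ against $\bar Q_n\otimes P_0$. The chain rule gives

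$$\mathrm{KL}(\bar Q_{j+1}\|\bar Q_j\otimes P_0)=\kappa_{j+1}-\kappa_j .$$

Deleting the first observation shows that this quantity is nondecreasing in $j$. Thus $\kappa_{n+1}-\kappa_n\le\kappa_{2n}/n$. The inequalities of Pinsker and of Bretagnolle and Huber now give

$$r_0\ge\frac12-\sqrt{\frac{\kappa_{2n}}{8n}},\qquad r_0\ge\frac14e^{-\kappa_{2n}/n}. \tag{2}$$

**Step 3. A bound on $\kappa_{2n}$.** Let $\Theta$ be diagonal, with entries $\lambda_i-1$ for $i\notin J$ and $0$ for $i\in J$. Put $Q'=\mathcal N_m(0,I_m+\Theta)$ and $\bar Q'=\mathbf E_U(UQ')^{\otimes2n}$, and let $f$ be the density of $\bar Q'$ with respect to $P_0^{\otimes2n}$. The Donsker–Varadhan inequality and the joint convexity of KL give

$$\begin{aligned}
\kappa_{2n}&=\mathrm{KL}(\bar Q_{2n}\|\bar Q')+\int\log f\,d\bar Q_{2n}\\
&\le2\,\mathrm{KL}(\bar Q_{2n}\|\bar Q')+\log\int f\,d\bar Q'\\
&\le4n\,\mathrm{KL}(Q_0\|Q')+\log\int f\,d\bar Q' .
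\end{aligned}$$

For the first term,

$$\mathrm{KL}(Q_0\|Q')=\frac12\sum_{i\in J}(e^{\theta_i}-1-\theta_i)+\frac12\gamma^T(I_m+\Theta)^{-1}\gamma\le De^{\sqrt D}.$$

For the second, a Gaussian integral gives $\int f\,d\bar Q'=\mathbf E\,|I_m-W|^{-n}$ with $W=\Theta U\Theta U^T$. Since $\|\Theta\|\le e^\tau-1\le6\tau/5$, we have $\|\Theta\|^2\le m/(4N)\le1/4$. The logarithmic series yields

$$-\log|I_m-W|\le\mathrm{tr}\,W+\|W\|_F^2=\mathrm{tr}(\Theta U\Theta U^T)+\mathrm{tr}(\Theta^2U\Theta^2U^T).$$

**Claim 1.** *Let $M,M'$ be symmetric $m\times m$ matrices. Put $\xi=\mathrm{tr}(MUM'U^T)$, $\mu=\mathrm{tr}M\,\mathrm{tr}M'/m$ and $\sigma=\|M\|_F\|M'\|_F/m$. Then $\mathbf E\xi=\mu$, $\mathrm{Var}\,\xi\le2\sigma^2$, and $\Pr(|\xi|\ge|\mu|/2)\ge c$. If $t\geq0$ and $t\|M\|\|M'\|\le m/48$, then $\log\mathbf Ee^{t\xi}\le t\mu+18t^2\sigma^2$. (The proof is in Appendix A.)*

Apply the Cauchy–Schwarz inequality, and then Claim 1 with $t=2n$ to $M=M'=\Theta$ and to $M=M'=\Theta^2$. Using $m\le N$ and $24n\le N$, we get

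$$\log\int f\,d\bar Q'\le n\Big\{\frac{(\mathrm{tr}\,\Theta)^2}m+\frac{4N\|\Theta\|_F^4}{m^2}\Big\}.$$

Moreover $\|\Theta\|_F^2\le2\sum_{i\notin J}\theta_i^2$ and

$$|\mathrm{tr}\,\Theta|\le\Big|\sum_i\theta_i\Big|+\Big(m\sum_{i\in J}\theta_i^2\Big)^{1/2}+\sum_{i\notin J}\theta_i^2 .$$

So the expression in braces is at most $CD$, and $\kappa_{2n}\le CnDe^{\sqrt D}$. Insert this in (2), noting that the first inequality of [I] is trivial for $D>1$. Taking the infimum over $L$ proves [I].

**Step 4. Four statistics.** For [II] and [III] we keep only the first $m=\min\{d,n\}$ coordinates. From now on $P,Q,\lambda,\gamma,\theta,\tau,J$ refer to the marginal pair and the sample size $n$. Whatever $g$ is, this pair satisfies $D:=D_n(P,Q)\ge\Psi_n$.

Let $s=K_0n$, where $K_0$ is a large absolute integer fixed in Appendix B, and let $K=\max\{24,9K_0\}$. From disjoint parts of the training data form:

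- $S_0,S_1$ from $P$ and $S_2$ from $Q$, each an average of $s$ matrices $(X-X')(X-X')^T/2$ made from independent observations $X,X'$;
- $\hat\gamma$, the $Q$-sample mean minus the $P$-sample mean, from $s$ observations each;
- $z$, one observation from a population chosen by a fair coin.

Let $\hat\lambda_1\le\dots\le\hat\lambda_m$ and $v_1,\dots,v_m$ satisfy $S_2v_i=\hat\lambda_iS_0v_i$, with the $v_i$ orthonormal for $S_0$. Let $w_i=0$ if $|\log\hat\lambda_i|\le\tau/2$. Otherwise let $w_i$ be $\log\hat\lambda_i$ truncated to $[-1,1]$. Put

$$h=S_0^{-1}\hat\gamma,\qquad H_1=S_0^{-1},\qquad H_2=S_0^{-1}(S_2-S_1)S_0^{-1},\qquad H_3=\sum_iw_iv_iv_i^T,$$

$$T_0(x)=h^Tx,\qquad T_j(x)=(x-z)^TH_j(x-z)\quad(j=1,2,3).$$

These statistics are affine invariant up to additive constants. In the analysis we may thus take $P=\mathcal N_m(0,I_m)$ and $Q=\mathcal N_m(\gamma,\Lambda)$. With $\Delta=\Lambda-I_m$ and $0/0=0$, define

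$$\delta_0=\frac{|h^T\gamma|}{\|h\|},\qquad\delta_j=\frac{|\mathrm{tr}(H_j\Delta)|}{\|H_j\|_F}\quad(j=1,2,3).$$

**Claim 2.** *With probability at least $c$, $\max_j\delta_j\ge c\min\{1,D\}$. If $n\to\infty$ and $D\to\infty$, the following limits hold in probability.*

*(a) If $\max_i|\theta_i|\to\infty$, then $\max_{i\in\{1,m\}}|\log(v_i^T\Lambda v_i/\|v_i\|^2)|\to\infty$.*

*(b) If $\max_i|\theta_i|$ is bounded and $\|\gamma\|\to\infty$, then $\delta_0\to\infty$.*

*(c) If both are bounded, then $\max_{j\ge1}\delta_j\to\infty$.*

*(The proof is in Appendix B.)*

**Claim 3.** *Let $T$ be a polynomial of degree at most two and let $\pi,\pi'$ be Gaussian measures. Suppose $|\mathbf E_{\pi'}T-\mathbf E_\pi T|\ge\delta(\mathrm{Var}_\pi T)^{1/2}>0$. Then the Kolmogorov distance between the two laws of $T$ is at least $c\min\{1,\delta^2\}$. (The proof is in Appendix C.)*

**Step 5. Proof of [II].** Given the data of Step 4, let $\omega_j$ be the Kolmogorov distance between the laws of $T_j$ under $P$ and $Q$. Claim 3 gives $\omega_0\ge c\min\{1,\delta_0^2\}$.

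For $j\ge1$, regard $T_j$ as a symmetric function of $(x,z)$. Its means under $Q\otimes Q$ and $P\otimes P$ differ by $2\,\mathrm{tr}(H_j\Delta)$, and its variance under $P\otimes P$ is $8\|H_j\|_F^2$. Apply Claim 3 to these two measures, and pass from one to the other by changing one argument at a time. The triangle inequality gives $\mathbf E_z\omega_j\ge c\min\{1,\delta_j^2\}$. Claim 2 and Jensen's inequality therefore yield

$$\sum_{j=0}^3\mathbf E\,\omega_j^3\ge c\min\{1,D\}^6 . \tag{3}$$

Now choose $j$ uniformly at random and write $T=T_j$. Let $t$ be the value of $T$ at an unused observation from a population chosen by a fair coin. Take unused observations $X\sim P$ and $Y\sim Q$, and assign $x$ to $Q$ with probability

$$\frac12+\frac12\big(1_{\{T(Y)\le t\}}-1_{\{T(X)\le t\}}\big)1_{\{T(x)\le t\}} .$$

Let $F_P,F_Q$ be the distribution functions of $T$. Given $T$, the error of this rule is

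$$\frac12-\frac18\int(F_Q-F_P)^2\,d(F_P+F_Q).$$

If $T$ is constant, then $\omega_j=0$. Otherwise $F_P$ and $F_Q$ are continuous, and the integral is at least $\int(F_Q-F_P)^2\,|d(F_Q-F_P)|\ge2\omega_j^3/3$. Together with (3), this proves [II].

**Step 6. Proof of [III].** Add the statistics $T_4(x)=v_1^Tx$ and $T_5(x)=v_m^Tx$. Among the sets $\{T_j\in I\}$ and their complements, where $0\le j\le5$ and $I$ is an interval, choose one with the smallest empirical error on $s$ unused observations from each population. By the Dvoretzky–Kiefer–Wolfowitz inequality, its expected error exceeds that of the best such set by $O(s^{-1/2})$.

It remains to show that the best error tends to $0$ in probability for every sequence of maps $g$. Passing to subsequences, we may assume one of the cases of Claim 2.

In case (a), $T_4$ or $T_5$ has two normal laws whose variance ratio tends to $0$ or $\infty$. An interval around the mean of the narrower law separates them.

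In case (b), both variances of $T_0$ are $O(\|h\|^2)$, so a threshold on $T_0$ separates the populations.

In case (c), the means of $T_j$ differ by $\mathrm{tr}(H_j\Delta)+\gamma^TH_j\gamma-2\gamma^TH_jz$, and both variances are $O(\|H_j\|_F^2+\|H_jz\|^2)$. Since $\mathbf E_z\|H_jz\|^2=O(\|H_j\|_F^2)$, Chebyshev's inequality shows that a threshold on the $T_j$ with the largest $\delta_j$, $1\le j\le3$, separates the populations. □

We return to the original pair on $\mathbb R^d$, with $\theta_i=\log\lambda_i$ for $1\le i\le d$. The Theorem immediately gives the following.

**Corollary 1.** *Classification fails if and only if $\Psi_{kn}\to0$ for every large fixed $k$, and this then holds for every $k$. If $n\to\infty$, it succeeds if and only if $\Psi_{kn}\to\infty$ for some fixed $k$, and this then holds for every large $k$.*

Every sequence has a subsequence with $d=O(n)$ or with $d/n\to\infty$. The conditions take a simpler form in each regime.

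**Corollary 2.** *Let $d\to\infty$ and $d=O(n)$. Put*

$$W_\varepsilon=\|\gamma\|^2+\frac1d\Big(\sum_i\theta_i\Big)^2+\min\Big\{\|\theta\|^2,\frac{n\|\theta\|^4}{d^2}\Big\}+\sum_{i:\ \theta_i^2>\varepsilon d/n}\theta_i^2 .$$

*Classification fails if and only if $W_\varepsilon\to0$ for every $\varepsilon>0$. It succeeds if and only if $W_\varepsilon\to\infty$ for some $\varepsilon>0$.*

*Proof.* Let $N=kn\ge d$ and $\phi(x)=\min\{x,Nx^2/d^2\}$. Since $\sum_{i\notin J}\theta_i^2\le d^2/(9N)$, the last term of $D_N$ equals $\phi(\sum_{i\notin J}\theta_i^2)$. Also $\phi(x)\le\phi(x+y)\le4\{\phi(x)+y\}$ for $x,y\ge0$. Hence $\Psi_N$ and $W_{1/(9k)}$ agree up to factors depending only on $k$. Apply Corollary 1 and the monotonicity of $W_\varepsilon$ in $\varepsilon$. □

For $N\le d$ define

$$V_N=\frac1{\sqrt N}\min\Big\{\Big|\sum_{i=1}^Nx_i\Big|+\sum_{i=1}^Nx_i^2\ :\ \theta_i\le x_i\le\theta_{i+d-N}\ \ (1\le i\le N)\Big\}.$$

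**Claim 4.** *If $N\le d$, then $V_N\le2\sqrt{\Psi_N}+\Psi_N$. If $8N\le d$ and $V_{4N}\le\sqrt N/9$, then $\Psi_N\le C(V_{4N}+V_{4N}^2)$. (The proof is in Appendix D.)*

Corollary 1 and Claim 4 give a criterion that does not involve the means.

**Corollary 3.** *Let $d/n\to\infty$. Classification fails if and only if $V_{kn}\to0$ for every $k\ge2$. If also $n\to\infty$, it succeeds if and only if $V_{kn}\to\infty$ for some $k\ge2$.*

Suppose that $\lambda_1>1$, as in [3]. The minimum in $V_N$ is then attained at $x_i=\theta_i$, so

$$V_N\le\sqrt N\theta_N+N\theta_N^2,\qquad V_{2N}\ge\sqrt{N/2}\,\theta_N .$$

In the setting of Corollary 3, failure is thus equivalent to $\sqrt n\,\theta_{kn}\to0$ for every $k$, which is the condition stated in Sect. 1. Success is equivalent to $\sqrt n\,\theta_{kn}\to\infty$ for some $k$.

**Example.** Let $n\to\infty$ and $d/n\to\infty$. Let $r$ of the $\lambda_i$ equal $1/2$ and the others equal $e^\rho$, where $1\le r\le n$ and $0<\rho\le1$. For $N=kn$ with $k\ge2$, convexity gives

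$$\sqrt N\,V_N=\min_{-\rho\le u\le\log2}\big\{|(N-r)\rho-ru|+(N-r)\rho^2+ru^2\big\}.$$

Up to factors depending on $k$, this is $\min\{n\rho,\,n^2\rho^2/r\}$. For the lower bound, distinguish whether $ru\le(N-r)\rho/2$. For the upper bound, try $u=0$ and $u=(N-r)\rho/r$. If the latter is not admissible, then $N\rho\le N^2\rho^2/(r\log2)$ and $u=0$ suffices.

Hence classification fails if and only if $\rho/\rho^*\to0$, and succeeds if and only if $\rho/\rho^*\to\infty$, where

$$\rho^*=\max\{n^{-1/2},\ r^{1/2}n^{-3/4}\}.$$

Take $\rho=n^{-1/3}$. With $r=1$ classification succeeds. With $r=n$ it fails, although only a vanishing fraction of the $\lambda_i$ have changed and each of them has moved farther from $1$. The Bayes error tends to $0$ in both cases.

## 3. Conclusion

For normal populations in an unknown affine coordinate system, we determined, up to a constant factor in $n$, when the minimax misclassification rate tends to $1/2$ and, for $n\to\infty$, when it tends to $0$. This shows how far the condition of [3] can be weakened when the rule must be learned from data.

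We did not find the best factor $K$ or the best exponent in [II]. For $d>N$ the lower bound [I] uses badly conditioned covariance matrices, so prior knowledge such as sparsity or a bounded condition number may allow better performance.

## Appendix A: Proof of Claim 1

A polynomial $\zeta$ of degree at most two in Gaussian variables satisfies $\|\zeta\|_4\le3\|\zeta\|_2$ by hypercontractivity [12]. The Paley–Zygmund inequality then gives

$$\Pr(|\zeta|\ge\|\zeta\|_2/2)\ge c_0:=1/144. \tag{A.1}$$

Claim 1 is trivial for $m=1$, so let $m\ge2$. Let $M_0,M_0'$ be the traceless parts of $M,M'$. Then $\xi-\mu=\mathrm{tr}(M_0UM_0'U^T)$. The traceless symmetric matrices form an irreducible representation of $O(m)$ of dimension $\nu=(m+2)(m-1)/2\in[m^2/2,m^2]$. By Schur's lemma,

$$\mathbf E\xi=\mu,\qquad\mathrm{Var}\,\xi=\|M_0\|_F^2\|M_0'\|_F^2/\nu\le2\sigma^2. \tag{A.2}$$

Let $Z=U\Gamma$ be the polar decomposition of a standard Gaussian $m\times m$ matrix. Then $U$ is Haar distributed and independent of $\Gamma$. The map $X\mapsto\mathbf E[\Gamma X\Gamma]$ on symmetric matrices is self-adjoint, commutes with orthogonal conjugation, and sends $I_m$ to $mI_m$. So it is multiplication by a scalar $a$ on the traceless matrices. Taking its trace gives

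$$a\nu+m=\tfrac12\{\mathbf E(\mathrm{tr}\,\Gamma)^2+m^2\}.$$

Since $\mathbf E\,\mathrm{tr}\,\Gamma^2=m^2$ and $\mathbf E\,\mathrm{tr}\,\Gamma^4=m^2(2m+1)$, Hölder's inequality gives $(\mathbf E\,\mathrm{tr}\,\Gamma)^2\ge m^4/(2m+1)$. Therefore

$$a\ge\frac{m^4}{(2m+1)(m+2)(m-1)}\ge\frac m3 .$$

Put $\zeta=\mathrm{tr}(M_0ZM_0'Z^T)$, so that $\mathbf E[\zeta\mid U]=a(\xi-\mu)$. If $b_i,b_j'$ are the eigenvalues of $M_0,M_0'$, then $\zeta$ has the law of $\sum_{i,j}b_ib_j'(Z_{ij}^2-1)$. We have $\log\mathbf Ee^{y(Z_{11}^2-1)}\le2y^2$ for $|y|\le1/4$, and

$$|tb_ib_j'/a|\le12t\|M\|\|M'\|/m\le1/4 .$$

Jensen's inequality now gives $\log\mathbf Ee^{t(\xi-\mu)}\le18t^2\sigma^2$.

Jensen's inequality and (A.2) also give

$$\|\xi-\mu\|_4\le\frac3m\|\zeta\|_4\le\frac{9\sqrt2}m\|M_0\|_F\|M_0'\|_F\le13\|\xi-\mu\|_2 .$$

Thus $\|\xi\|_4\le14\|\xi\|_2$. Since $\|\xi\|_2\ge|\mu|$, the Paley–Zygmund inequality completes the proof. □

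## Appendix B: Proof of Claim 2

The singular values of an $s\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt s$ with probability at least $1-2e^{-t^2/2}$ [7]. Let $E(\eta)$ be the event

$$e^{-\eta}I_m\preceq S_0\preceq e^\eta I_m,\qquad e^{-\eta}\Lambda\preceq S_2\preceq e^\eta\Lambda .$$

Taking $t=3\sqrt m$, we can fix $K_0\ge100$ so that $\Pr E(\tau/16)\ge1-4e^{-9m/2}>1/2$. Taking $t=\sqrt s/10$ shows that $\Pr E(\log2)\to1$ as $n\to\infty$.

Put $y_i=\log(v_i^T\Lambda v_i/\|v_i\|^2)$. On $E(\eta)$, the min-max principle and the definition of $v_i$ give

$$|\log\hat\lambda_i-\theta_i|\le2\eta,\qquad|y_i-\log\hat\lambda_i|\le2\eta,\qquad\|v_i\|^2\ge e^{-\eta}. \tag{B.1}$$

With $\eta=\log2$ this proves (a).

**The statistic $T_3$.** Work on $E(\tau/16)$. If $w_i\ne0$, then by (B.1) $y_i$ has the sign of $w_i$ and $|y_i|\ge3|w_i|/4$. Since $|e^y-1|\ge\min\{1,|y|\}/2$,

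$$w_i\,v_i^T\Delta v_i=w_i\|v_i\|^2(e^{y_i}-1)\ge w_i^2/3 .$$

Also $\|H_3\|_F\le\|S_0^{-1}\|\|w\|\le2\|w\|$, and $|w_i|\ge\frac78\min\{1,|\theta_i|\}$ for $i\in J$. Hence

$$\delta_3\ge\frac17\Big(\sum_{i\in J}\min\{1,\theta_i^2\}\Big)^{1/2}\quad\text{on }E(\tau/16). \tag{B.2}$$

This proves the first assertion of the claim when $\max_i|\theta_i|>1$.

From now on assume $\max_i|\theta_i|\le b$, and let constants depend on $b$. For the first assertion we take $b=1$. Put

$$a_0=\|\gamma\|,\qquad a_1=\frac{|\mathrm{tr}\,\Delta|}{\sqrt m},\qquad a_2=\frac{\sqrt n}m\sum_{i\notin J}\theta_i^2,\qquad a_3=\Big(\sum_{i\in J}\theta_i^2\Big)^{1/2}.$$

Since $|\mathrm{tr}\,\Delta-\sum_i\theta_i|\le C\|\theta\|^2$ and $m\le n$,

$$\sqrt D\le C(a_0+a_1+a_2+a_3+a_3^2). \tag{B.3}$$

By (B.2), $\delta_3\ge ca_3$ on $E(\tau/16)$. For the other statistics we work on the event $I_m/2\preceq S_0\preceq2I_m$. Its probability exceeds $1/2$ and tends to $1$ as $n\to\infty$.

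**The statistic $T_0$.** Given $S_0$, the variable $h^T\gamma$ is normal with mean at least $a_0^2/2$ and variance at most $Ca_0^2/s$. Also $\mathbf E\|h\|^2\le C(a_0^2+1)$. By (A.1) and Markov's inequality, $\delta_0\ge ca_0^2/(1+a_0)$ with probability at least $c$. If $a_0\to\infty$, Chebyshev's and Markov's inequalities give (b).

**The statistic $T_1$.** Given its eigenvalues, $S_0$ has Haar distributed eigenvectors. We have $\mathrm{tr}\,H_1\ge m/2$ and $\|H_1\|_F\le2\sqrt m$. By Claim 1, the ratio $\mathrm{tr}(H_1\Delta)/\|H_1\|_F$ has conditional mean of absolute value at least $a_1/4$ and conditional variance at most $2\|\Delta\|_F^2/m^2\le C$. The same claim gives $\delta_1\ge a_1/8$ with probability at least $c$. If $a_1\to\infty$, then $\delta_1\to\infty$ in probability.

**The statistic $T_2$.** Given $S_0$, the variable $\mathrm{tr}(H_2\Delta)$ is a quadratic polynomial in Gaussian variables. Its mean is $\|S_0^{-1/2}\Delta S_0^{-1/2}\|_F^2\ge\|\Delta\|_F^2/4$, and its variance is at most $C\|\Delta\|_F^2/s$. Also $\mathbf E\|H_2\|_F^2\le C(\|\Delta\|_F^2+m^2/n)$. By (A.1) and Markov's inequality, with probability at least $c$,

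$$\delta_2\ge\frac{c\|\Delta\|_F^2}{\|\Delta\|_F+m/\sqrt n}\ge c\,a_2 .$$

The last step holds because $x^2/(x+m/\sqrt n)$ increases in $x\geq0$, while $q=(\sum_{i\notin J}\theta_i^2)^{1/2}$ satisfies $q\le2\|\Delta\|_F$ and $q\le m/\sqrt n$. If $a_2\to\infty$, then $\|\Delta\|_F\to\infty$, and Chebyshev's and Markov's inequalities give $\delta_2\to\infty$ in probability.

By (B.3), some $a_j$ is at least $c\min\{1,\sqrt D\}$. The four estimates then prove the first assertion.

In case (c), (B.3) shows that $\max\{a_1,a_2,a_3\}\to\infty$. Each of these is $O(\sqrt m)$, so $m\to\infty$ and $\Pr E(\tau/16)\to1$. The estimates for $T_1,T_2,T_3$ prove (c). □

## Appendix C: Proof of Claim 3

Normalize $T$ so that $\mathbf E_\pi T=0$ and $\mathbf E_\pi T^2=1$. Let $F,F'$ be its distribution functions under $\pi,\pi'$. Put $\omega=\sup|F-F'|$ and $b^2=\mathbf E_{\pi'}T^2$.

If $b^2\ge8/c_0$, then (A.1) and Chebyshev's inequality give

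$$2\omega\ge\pi'(|T|\ge b/2)-\pi(|T|\ge b/2)\ge c_0/2 .$$

Otherwise $|F(t)-F'(t)|\le\min\{\omega,C/t^2\}$. Hence $\delta\le\int|F-F'|\,dt\le C\sqrt\omega$. □

## Appendix D: Proof of Claim 4

Take $P=\mathcal N_d(0,I_d)$ and $Q=\mathcal N_d(\gamma,\Lambda)$. We may restrict attention to maps $L$ with orthonormal rows.

By Cauchy's interlacing theorem, the ordered logarithms $x_i$ of the eigenvalues of an $N\times N$ matrix $L\Lambda L^T$ satisfy the constraints in $V_N$. With $D=D_N(LP,LQ)$ we have $|\sum_ix_i|\le\sqrt{ND}$ and $\sum_ix_i^2\le D+\sqrt{ND}$. This gives the first inequality.

For the second, put $V=V_{4N}$ and let $x_1,\dots,x_{4N}$ attain the minimum. Since $d\ge8N$, the pairs of coordinate vectors $(e_i,e_{i+d-4N})$, $1\le i\le4N$, are disjoint. Choosing a suitable unit vector in the span of each pair gives $4N$ independent coordinates with variance ratios $e^{x_i}$. This is an easy case of the theorem of Fan and Pall [9].

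Discard the coordinates with $|x_i|>1/3$. There are at most $18\sqrt NV\le2N$ of them, and the sum of the remaining $x_i$ has absolute value at most $6\sqrt NV$. For a uniformly random set of $N+1$ remaining coordinates, the sum of the $x_i$ has variance at most $\sum_ix_i^2\le2\sqrt NV$. So for some such set the squared sum is at most $36NV^2+2\sqrt NV$.

Project these $N+1$ coordinates onto an $N$-dimensional subspace orthogonal to their mean difference. The resulting pair has equal means. By interlacing, its log-eigenvalues lie in $[-1/3,1/3]$, so $J$ is empty. Their sum of squares is at most $2\sqrt NV$, and their sum differs from the previous sum by at most $\max_i|x_i|\le(2\sqrt NV)^{1/2}$. Therefore

$$\Psi_N\le\frac2N\big(36NV^2+4\sqrt NV\big)+4V^2\le C(V+V^2).\qquad\square$$
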